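# Deciding What Can Be Discovered: Guarded Negation and One Unary Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether inquiry can settle a first-order hypothesis depends on the simplest quantifier prefix the hypothesis can be given, relative to background knowledge. This paper shows that this prefix complexity can be computed for two hypothesis languages: relational guarded negation logic, and first-order logic with identity, unary predicates and one unary function. For both we give an algorithm that takes two sentences and a number $n$, and decides whether some first-order $\Sigma_n$ sentence separates them. When the background is a sentence of the same language, a machine can therefore determine whether a hypothesis can be verified, refuted or decided in the limit. For the full first-order language over any finite vocabulary without constants, we show that the hypotheses decidable in the limit form a recursive set exactly when validity is decidable. We obtain no bound on the running time of the algorithms.

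## 1. Introduction

The designer of a learning system would like to know, before building it, whether its task can be carried out. Kelly (1988) approached this question through the syntax of the hypothesis language, choosing his parameters by analogy with the decision problem of logic. He found that one alternation of quantifiers already defeats every investigator, if the language has a binary predicate, or a unary function together with identity.

Such a result says that a language contains some hopeless hypothesis. It does not say whether the hypotheses we care about are hopeless, given what we already know. Later work supplied a criterion (Kelly and Glymour 1990; Osherson, Stob and Weinstein 1991; Kelly 1996). For example, a hypothesis can be verified in the limit just in case the background makes it equivalent to some $\Sigma_2$ sentence. Higher prefixes govern inquiry from richer evidence. They also govern the Borel complexity of classes of models (see Andrews et al. 2025).

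But the criterion ranges over all first-order sentences, of any length and with any number of variables. A search will find an equivalent sentence if there is one, and will run forever otherwise. Even when the hypothesis belongs to a decidable language, nothing in the criterion tells us when to stop. This paper supplies the missing half of the procedure, at every level of the prefix hierarchy, for the two languages named in the abstract.

The level $\Sigma_1$ is classical, since relativization reduces it to satisfiability. For guarded negation, see Bárány, Benedikt and ten Cate (2018). Jung and Wolter (2021) decide the existence of guarded interpolants, and Benedikt, Bourhis and Vanden Boom (2019) decide definability problems between guarded logics. These results do not limit quantifier alternation. The closest analogue of our problem concerns finite words, where Place and Zeitoun (2019) used separation to decide low levels of the alternation hierarchy. For our two languages we know of no earlier procedure at any level $n\ge2$.

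## 2. Senses of Success

Consider a scientist who reads facts about her world one at a time and is asked whether a hypothesis is true. She *verifies it with certainty* if she announces it at some point exactly when it is true. She *verifies it in the limit* if she affirms it at all but finitely many times exactly when it is true. To *refute* a hypothesis, in either sense, is to verify its negation. She *decides it in the limit* if her answers settle on its truth value, whichever that is. In that case we may also count her changes of mind, allowing her to abstain before her first answer.

Kelly's criteria concern a whole language of hypotheses. *AE* success requires that, for each hypothesis, her conjectured theories eventually entail it just in case it is true. *EA* success requires one time after which this holds for all hypotheses together. Either may be demanded of an arbitrary or of an effective investigator. AE success plainly requires that every hypothesis in the language be decidable in the limit.

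Our concern is with a machine that is handed the statement of the scientist's problem and must say which kinds of success are possible.

## 3. A Mathematical Framework

All vocabularies are finite, and all symbols have positive arity. We use two sorts of language.

*Guarded negation logic*, or GN, has a relational vocabulary (Bárány, ten Cate and Segoufin 2015). Its formulas are built from atoms, including identities, by $\wedge$, $\vee$, $\exists$, and the operation $\gamma\wedge\neg\psi$, where $\gamma$ is an atom containing all the free variables of $\psi$. Since $x=x$ is a guard, GN sentences are closed under negation. GN expresses every sentence of the guarded fragment (Andréka, van Benthem and Németi 1998), every Boolean concept, and every positive structural description, such as

$$\forall x\,[\mathrm{Bridge}(x)\leftrightarrow\exists y\exists z\,(\mathrm{Rests}(x,y)\wedge\mathrm{Rests}(x,z)\wedge\mathrm{Apart}(y,z))].$$

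A *full language* consists of all first-order sentences over a vocabulary, with or without identity. We assume that it has at least one atomic formula. Call it *small* if all its symbols are unary and, in case it has identity, it has at most one function symbol. In Kelly's notation, these are the $P_1F_1I_0$ languages and the $P_1F_1I_1$ languages with at most one function symbol.

Next we fix an *evidence vocabulary*. For a full language this is the whole vocabulary, with identity just in case the language has it. For GN it consists of identity and any chosen set of predicates, so theoretical terms are permitted.

Throughout, a $\Sigma_n$ formula is a prenex first-order formula **in the evidence vocabulary** with $n$ alternating blocks of quantifiers, possibly empty, the first of them existential. We allow $\top$ and $\bot$. The $\Pi_n$ formulas are defined dually. A sentence $\theta$ *separates* $\alpha$ from $\beta$ if $\alpha\models\theta$ and $\beta\models\neg\theta$. A separator of GN sentences need not belong to GN. The hierarchy is infinite in both of our main languages, which can express the familiar alternating statements about trees (compare Chandra and Harel 1982).

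A *problem* is given by a background sentence $\alpha$ and a hypothesis $\varphi$. A *presentation of depth $k$* of a countable structure lists the $\Pi_k$ formulas true under some assignment of the variables onto its domain. Depth 0 amounts to Kelly's tape of literals. An *investigator* maps finite initial segments of presentations to answers. It must succeed on every presentation of every countable model of $\alpha$.

For tuples of equal length, write $(M,\bar a)\le_j(N,\bar b)$ if every $\Sigma_j$ formula true of $\bar a$ is true of $\bar b$. Write $\equiv_j$ if this holds in both directions. We use the same notation for complete types. The relations are nested: $\le_{j+1}$ implies $\equiv_j$.

A *pattern* is a list of sentences $\varphi_1,\dots,\varphi_m$ with finitely many constraints of the form $M_u\le_jM_v$, where $j\ge1$. It is *realizable* if there are models $M_u\models\varphi_u$ meeting the constraints.

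We use the following published results.

- The monadic second-order theory of the tree $\mathbb N^{<\omega}$, with its prefix and lexicographic orders, is decidable (Rabin 1969).
- Every relational sentence is equivalent to a Boolean combination of *basic local sentences*. Such a sentence says that there are $m$ elements, at pairwise distances greater than $2r$, each of which satisfies a given formula in its ball of radius $r$ (Gaifman 1982).
- Satisfiability is decidable for small languages (Löb and Gurevich; Rabin) and for relational $\Sigma_2$ sentences with identity (Ramsey). It is undecidable for one binary predicate without identity (Kalmár). See Börger, Grädel and Gurevich (1997).

## 4. Theorems

In the positive results, the vocabulary and the numbers $n$ and $k$ are part of the input.

### Positive Results

**Prop 1:** It is decidable whether a pattern of GN sentences is realizable. In particular, for $n\ge1$, it is decidable whether two GN sentences have a $\Sigma_n$ separator, and whether they have a separator that is a Boolean combination of $\Sigma_n$ sentences.

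**Prop 2:** For $n\ge1$, it is decidable whether two sentences of a small language have a $\Sigma_n$ separator.

**Prop 3:** Let the background and the hypothesis both belong to GN, or both to one small language. For evidence of any depth $k$, it is decidable whether the hypothesis is verifiable or refutable with certainty, and whether it is verifiable, refutable or decidable in the limit. When it is, a program for a successful investigator can be computed. Solvability under each of Kelly's four criteria is likewise decidable for a finite list of hypotheses. For GN, one can also decide whether some bound on mind changes is achievable, and compute the least one.

### Negative Result

**Prop 4:** In a full language that is not small, the set of sentences decidable in the limit is not recursive, even with no background and evidence of depth 0. Consequently, for every full language, this set is recursive if and only if validity is decidable.

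Two questions remain.

**Open Question 1:** Is $\Sigma_n$ separability decidable, for every $n$, for sentences with two variables?

**Open Question 2:** For fixed $n$, can $\Sigma_n$ separability of GN sentences be decided in elementary time?

Propositions 1 and 2 are proved by showing that inseparability always has a finite certificate. We begin with three standard facts.

### Preliminaries

**Lemma 1.** Sentences $\alpha,\beta$ have no $\Sigma_n$ separator if and only if $M\le_nN$ for some $M\models\alpha$ and $N\models\beta$. The same holds for Boolean combinations of $\Sigma_n$ sentences, with $\equiv_n$ in place of $\le_n$. The unrealizable patterns are recursively enumerable.

*Proof.* Such a pair of models excludes a separator. Suppose there is no such pair. For each $M\models\alpha$, compactness gives a $\Sigma_n$ sentence true in $M$ and inconsistent with $\beta$. By compactness again, $\alpha$ entails a finite disjunction of these sentences. The Boolean case is the same.

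For the last claim, use a separate sort and a copy of the vocabulary for each $M_u$. Realizability is then the consistency of a recursive set of sentences. ∎

**Lemma 2 (lifting).** Let $j\ge1$, let $(M,\bar a)\le_j(N,\bar b)$, and let $N$ be $\omega$-saturated. For every $\bar c$ in $M$ there is $\bar d$ in $N$ with $(M,\bar a\bar c)\le_j(N,\bar b\bar d)$.

*Proof.* Up to equivalence, $\Sigma_j$ is closed under conjunction and existential quantification. So the $\Sigma_j$ type of $\bar a\bar c$ is finitely satisfiable over $\bar b$. ∎

**Lemma 3.** Let $Z_0,\dots,Z_n$ be sets of pairs $((M,\bar a),(N,\bar b))$. Suppose that:

1. the two members of a pair in $Z_0$ satisfy the same $\Sigma_0$ formulas;
2. for $j\ge1$, the reverse of a pair in $Z_j$ is in $Z_{j-1}$;
3. for $j\ge1$, any element added on the left of a pair in $Z_j$ can be answered on the right so that the pair stays in $Z_j$.

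Then every pair in $Z_j$ is related by $\le_j$.

*Proof.* Use induction on $j$. Let $\exists\bar x\psi$ hold on the left, with $\psi\in\Pi_{j-1}$. Answer its witnesses and reverse the pair. If $\neg\psi$ held of the answers, it would hold of the witnesses. ∎

### The Finite Kernel

Let $X$ be a disjoint union of finitely many closed sets of complete types, each in a fixed finite number of variables. It is compact in the usual topology of types. The relations $\le_j$ apply to types of the same length, whether or not they lie in the same summand. A *colouring* is a continuous map from $X$ to a finite set.

**Lemma 4.** For every colouring of $X$ and every $n\ge1$, there are a finite set $P\subseteq X$ and a relation $\lhd\subseteq X\times P$ such that:

- (K1) every $x$ has some $p$ with $x\lhd p$;
- (K2) if $x\lhd p$, then $x$ and $p$ have the same colour;
- (K3) if $x\lhd p$ and $x\le_iy$, where $1\le i\le n$, then $y\lhd q$ for some $q$ with $p\le_iq$.

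Any finite subset of $X$ may be included in $P$.

*Proof.* Call a relation on $X$ a *$j$-simulation* if it has finite range, satisfies (K2), and satisfies (K3) for $j\le i\le n$. A finite union of $j$-simulations is a $j$-simulation.

For $j\le n$, let ${\uparrow_j}x$ be the closed set $\{y:x\le_jy\}$. Let ${\uparrow_{n+1}}x=\{x\}$. Say that $x$ is *$j$-good* if some $j$-simulation has its range inside ${\uparrow_j}x$ and has an open neighbourhood of $x$ inside its domain. We show by downward induction on $j$ that all points are $j$-good. For $j=n+1$, relate every point of the colour of $x$ to $x$.

Suppose all points are $(j+1)$-good, but some point is *bad*, that is, not $j$-good. Consider a nonempty $\le_j$-chain of bad points. By compactness, some $x^*$ lies in the closure of each of its final segments. Since the sets ${\uparrow_j}x$ are closed, $x^*$ is an upper bound of the chain. If $x^*$ were $j$-good, its neighbourhood would contain a member $x$ of the chain. As ${\uparrow_j}x^*\subseteq{\uparrow_j}x$, the same simulation would make $x$ $j$-good. So $x^*$ is bad. By Zorn's lemma there is a $\le_j$-maximal bad point $x$.

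Let $E=\{z:z\equiv_jx\}$. This set is compact, and it contains ${\uparrow_{j+1}}z$ for each $z\in E$. Taking a finite subcover, we obtain a $(j+1)$-simulation $\lhd_0$ with range in $E$ whose domain contains an open set $V\supseteq E$.

The set ${\uparrow_j}x\setminus V$ is compact, and its points are $j$-good by the maximality of $x$. So there is a $j$-simulation $\lhd_1$ with range in ${\uparrow_j}x$ whose domain contains an open set $W\supseteq{\uparrow_j}x\setminus V$.

The open set $V\cup W$ contains ${\uparrow_j}x$. By compactness, a single $\Sigma_j$ formula of $x$ defines, among the types of its length, a set $U\subseteq V\cup W$. This set is open and is closed upward under $\le_j$. Let $\lhd$ be the union of $\lhd_1$ and the restriction of $\lhd_0$ to $U$. Its domain contains $U$, and its range lies in ${\uparrow_j}x$.

To see that $\lhd$ is a $j$-simulation, we need only consider $y\lhd_0p$ with $y\in U$. Let $y\le_iy'$, where $i\ge j$. Then $y'\in U$. If $i>j$, then $\lhd_0$ provides the required $q$. If $i=j$, take any $q$ with $y'\lhd q$. Then $p\equiv_jx\le_jq$. So $x$ is $j$-good, a contradiction.

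Thus all points are 1-good, and a finite subcover of $X$ gives the lemma. Enlarging $P$ preserves (K1)–(K3). ∎

The use of maximal points recalls Fine's (1985) method for transitive modal logics. Nested preorders on Stone spaces are used to analyse hierarchies by Selivanov (2012). What matters below is that the members of $P$ are themselves types, so that Lemma 2 applies to them again.

### Proof of Proposition 1

**Normal form.** In a GN sentence, replace each subformula $\gamma(\bar x)\wedge\neg\psi$, innermost first, by $Q(\bar x)$, where $Q$ is a new predicate outside the evidence vocabulary. At that stage $\psi$ has become existential positive. Define $Q$ by the axioms

$$\forall\bar x(Q\to\gamma),\qquad\forall\bar x(\gamma\to Q\vee\psi),\qquad\neg\exists\bar x(Q\wedge\psi).$$

If $\gamma$ is an identity, identify its two variables in the second axiom. The sentence itself becomes an existential positive sentence $\theta$, which we write as $\forall x(x=x\to\theta)$. None of this affects realizability. So we may assume that each $\varphi_u$ is a conjunction of sentences of two forms:

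- *requirements* $\forall\bar x(\gamma\to\exists\bar y\,\chi)$, where $\chi$ is quantifier-free and $\gamma$ is a relational atom or $x=x$, with variables exactly $\bar x$;
- *prohibitions*, which are negations of prenex existential positive sentences.

Let $s\ge1$ bound the number of quantifiers in each of these conjuncts. Let $n\ge1$ bound the levels in the pattern.

**Blueprints.** A *blueprint* has finitely many *states*. Each state has a length $k\ge0$ and a complete quantifier-free description of $k$ distinct elements. There are *transitions* $p\to_\iota q$. Here $\iota$ lists $l$ distinct positions of $p$, whose description must agree with that of the first $l$ positions of $q$. Finally there are relations $\sqsubseteq_0,\dots,\sqsubseteq_n$ on states such that, whenever $p\sqsubseteq_jp'$:

- (A1) $p$ and $p'$ have the same length and the same description in the evidence vocabulary;
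- (A2) if $j\ge1$, then $p'\sqsubseteq_{j-1}p$;
- (A3) if $j\ge1$ and $p\to_\iota q$, then $p'\to_\iota q'$ for some $q'$ with $q\sqsubseteq_jq'$.

These are nested simulations in the sense of Groote and Vaandrager (1992).

A state $p$ of length 0 determines a structure $U(p)$ by the usual unravelling (compare Grädel 1999). Form a tree whose root has state $p$, and in which each node has countably infinitely many children for each transition from its state. Give each node $v$ a tuple $\bar a_v$ of the length of its state. A child reached by $\to_\iota$ inherits the entries at positions $\iota$ as its first entries. Its remaining entries are new elements, *born* at that child. A relational atom is true if its arguments lie in some $\bar a_v$ and the state of $v$ declares it true.

The nodes containing a given element are connected, and adjacent states agree on shared elements. Hence each $\bar a_v$ satisfies exactly the description of its state.

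A *certificate* for the pattern is a blueprint with states $p_u$ of length 0 such that each $U(p_u)$ is a nonempty model of $\varphi_u$, and $p_u\sqsubseteq_jp_v$ for each constraint $M_u\le_jM_v$. The structure $U(p)$ has a monadic second-order interpretation in $\mathbb N^{<\omega}$, computable from the blueprint, in which an element is represented by its birthplace and position. So certificates can be recognized, by Rabin's theorem. In view of Lemma 1, it suffices to prove that a pattern is realizable exactly when it has a certificate.

**A certificate yields a realization.** Consider an isomorphism $h$ between finite initial subtrees of two unravellings. Suppose it preserves the labels $\iota$, and the state of each $v$ is $\sqsubseteq_j$ the state of $h(v)$. Then $h$ induces a bijection between the elements born in the two subtrees. Let $Z_j$ consist of the pairs of tuples that correspond under such bijections.

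Suppose some elements born in an initial subtree lie together in a tuple $\bar a_w$. Then they lie together at the last node of the path to $w$ that belongs to the subtree. So (A1) gives condition 1 of Lemma 3. Condition 2 follows from (A2). For condition 3, add the path to the new element's birthplace one node at a time, using (A3) and choosing an unused child at each step. Hence $p_u\sqsubseteq_jp_v$ implies $U(p_u)\le_jU(p_v)$.

**A realization yields a certificate.** Let $X$ be the space of all complete types of tuples of at most $s$ distinct elements. Colour a type by its length and its formulas of quantifier rank at most $s$, in the whole vocabulary. Apply Lemma 4, including in $P$ the complete theories $p_u$ of the given models.

Take $P$ as the set of states and $\le_j$ as $\sqsubseteq_j$. Put $p\to_\iota q$ if there is a type $y\lhd q$ whose restriction to its first $l$ positions equals the restriction of $p$ to $\iota$. By (K2):

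$(*)$ If $p\to_\iota q$, then $p$ and $q$ agree on all formulas of rank at most $s$ about the shared positions, including sentences.

Conditions (A1) and (A2) are immediate. For (A3), let $p\le_jp'$ and let $y$ witness $p\to_\iota q$. By Lemma 2, the restriction of $p'$ to $\iota$ extends to a type $y'\ge_jy$. Its entries are distinct, because identity is in the evidence vocabulary. By (K3), $y'\lhd q'$ for some $q'\ge_jq$. Then $p'\to_\iota q'$.

It remains to show that $U(p_u)\models\varphi_u$. This structure is nonempty, since $p_u$ extends to a type of length 1. By $(*)$, every state in its tree contains $\varphi_u$.

Suppose the guard of a requirement holds of $\bar a$. Then $\bar a$ lies within some $\bar a_v$, whose state $p$ is a consistent complete type containing the requirement. Realize $p$ in a model and choose witnesses there. List the distinct elements corresponding to $\bar a$, followed by the remaining distinct witnesses, and let $y$ be the type of this list. Choose $q$ with $y\lhd q$. The corresponding child of $v$ has the same quantifier-free description as $y$, so it supplies witnesses in $U(p_u)$.

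For the prohibitions, let $A$ be a set of at most $s$ elements born strictly below a node $v$. Conjoin the true relational atoms on $\bar a_v$ and $A$, and quantify the members of $A$ existentially. Call the result $\pi_{v,A}$. We claim that it belongs to the state of $v$.

We use induction on the greatest distance from $v$ to a birthplace of a member of $A$. The claim is clear if $A$ is empty. Otherwise divide $A$ into sets $A_i$, according to the child $v_i$ at or below which its members are born. A true atom on $\bar a_v$ and $A$ that involves a member of $A_i$ involves only members of $A_i$ and elements shared by $v$ and $v_i$. Let $\rho_i$ be the conjunction of the true relational atoms on these elements, with $A_i$ quantified existentially.

Apply the induction hypothesis to $v_i$ and the members of $A_i$ born strictly below it. It implies that $\rho_i$ belongs to the state of $v_i$. Since $\rho_i$ has rank at most $s$, it belongs to the state of $v$ by $(*)$. The $\rho_i$, together with the description of $\bar a_v$, entail $\pi_{v,A}$. This proves the claim.

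At the root, the claim says that every substructure of $U(p_u)$ with at most $s$ elements maps homomorphically into any model of $p_u$. So a prohibition violated in $U(p_u)$ would be violated in $M_u$. Hence $U(p_u)\models\varphi_u$.

The statements about separators now follow from Lemma 1. ∎

### Proof of Proposition 2

**The easy cases.** Let $n=1$. There are models $M\le_1N$ of $\alpha$ and $\beta$ just in case some model of $\beta$ has a substructure satisfying $\alpha$. Indeed, the literals true in $M$ can be realized in an elementary extension of $N$, and the substructure generated by the realizing elements satisfies the same sentences of the language as $M$. The condition on substructures is a satisfiability question in a small language: relativize $\alpha$ to a new unary predicate, required to be nonempty and closed under the functions.

Now let $n\ge2$. If the language lacks identity, or lacks function symbols, every sentence is equivalent to a Boolean combination of $\Sigma_1$ sentences. These are the classical monadic normal forms used by Kelly (1988). So a separator exists exactly when $\alpha\wedge\beta$ is unsatisfiable.

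There remains one function $f$ with identity, and $n\ge2$. Replace $f$ by its graph, and conjoin to $\alpha$ and $\beta$ the axiom that this relation is a total function. Terms can be eliminated with either quantifier, so the levels $\Sigma_j$, $j\ge1$, are unaffected. Each connected component of a model is either a tree with directed edges, or a directed cycle with a tree rooted at each of its points.

The new difficulty is that this language can count. We may no longer copy every child infinitely often.

**Counting blueprints.** A *counting blueprint* has finitely many states. Each carries a *label*, which specifies the unary predicates of a node and the direction of the edge to its parent. Each state $p$ also has a set $\Omega(p)$ of states and a nonempty finite set of *rules*, which are finite lists of states. There are relations $\sqsubseteq_0,\dots,\sqsubseteq_n$, holding only between states with the same label. Whenever $j\ge1$ and $p\sqsubseteq_jp'$, we require:

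- (B1) $p'\sqsubseteq_{j-1}p$.
- (B2) Each member of $\Omega(p)$ is $\sqsubseteq_j$ some member of $\Omega(p')$.
- (B3) For each rule of $p$ there are a rule of $p'$ and a partial injection from the positions of the first to those of the second, with matched states related by $\sqsubseteq_j$. Each unmatched state of the first rule is $\sqsubseteq_j$ a member of $\Omega(p')$. If $j\ge2$, each unmatched state of the second is $\sqsubseteq_{j-1}$ a member of $\Omega(p)$.

A tree of states *follows* the blueprint if the children of each node of state $p$ fall into two groups. The states of its *listed* children form a rule of $p$. Its *free* children have states in $\Omega(p)$, and there are infinitely many of each such state.

A *plan* is either a single state, or a nonempty list of states to be joined in a cycle. A component follows the plan if it consists of trees that follow the blueprint from these root states, joined as specified. The directions in the labels of roots are ignored. Plans of the same shape are compared coordinatewise.

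A *certificate* now consists of a counting blueprint and finite families of plans with

$$A_i\sqsubseteq_nB_i\quad(i\in I),\qquad C_i\sqsubseteq_{n-1}D_i\sqsubseteq_nE_i\quad(i\in J),$$

subject to two conditions:

- every countable structure made of one component following each $A_i$, and infinitely many following each $D_i$, satisfies $\alpha$;
- every countable structure made of one component following each $B_i$, one following each $C_i$, and infinitely many following each $E_i$, satisfies $\beta$.

We require $I$ to be nonempty. Both conditions quantify over labelled subtrees of $\mathbb N^{<\omega}$, where "infinitely many children" is expressible by the lexicographic order. So they are decidable by Rabin's theorem. By Lemma 1, it suffices to show that a certificate exists exactly when there are models $M\le_nN$ of $\alpha$ and $\beta$.

**A certificate yields models.** A *skeleton* is a finitely branching tree of states generated by rules alone. Expand it by attaching, at each node of state $p$, countably infinitely many copies of every skeleton whose root state is in $\Omega(p)$. Repeat this at all new nodes. The result follows the blueprint.

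A *$j$-matching* between expanded trees is an isomorphism $h$ between nonempty, finitely branching initial subtrees. It must satisfy the following whenever $v$ has state $p$ and $h(v)$ has state $p'$:

- $p\sqsubseteq_jp'$;
- if $j\ge1$, the state of each unmatched listed child of $v$ is $\sqsubseteq_j$ a member of $\Omega(p')$;
- if $j\ge2$, the state of each unmatched listed child of $h(v)$ is $\sqsubseteq_{j-1}$ a member of $\Omega(p)$.

By (B1), $\sqsubseteq_j$ implies $\sqsubseteq_{j-2}$. It follows that the inverse of a $j$-matching is a $(j-1)$-matching, and that a $j$-matching is a $(j-2)$-matching.

Let $j\ge1$. Given a skeleton with root state $q\sqsubseteq_jq'$, recursive use of (B3) produces a skeleton with root state $q'$ and a $j$-matching between their expansions.

Consequently a $j$-matching can be extended to any unmatched child $w$ of a node $v$ in its domain. By (B2) or the definition of a matching, the state of $w$ is $\sqsubseteq_j$ some free state $q'$ at $h(v)$. Apply the preceding construction to the skeleton of listed descendants of $w$, and choose an unused copy of the resulting skeleton below $h(v)$. By repetition, any node can be brought into the domain.

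Choose skeletons for the $A_i$ and $C_i$. From them construct skeletons for the $B_i$, then the $D_i$, then the $E_i$, with matchings at the levels in the certificate. Expand these, and assemble structures $M^*$ and $N^*$ with the multiplicities in the certificate, using identical copies of each component.

These structures may be uncountable. Add symbols for the states, for being a listed child, and for the parent function, and take countable elementary substructures containing all the roots. These substructures follow the plans. Hence $M^*\models\alpha$ and $N^*\models\beta$.

Define $Z_j$ by unions of $j$-matchings between finitely many disjoint pairs of components. They run from $M^*$ to $N^*$ when $n-j$ is even, and in the other direction otherwise. Each $A_i$ must be paired with $B_i$. Every other pair joins a copy of $D_i$ to $C_i$ or to a copy of $E_i$.

A new component of $M^*$ is answered by an unused copy of $E_i$. A new component of $N^*$ is answered by an unused copy of $D_i$. Within paired components we extend the matching. Lemma 3 gives $M^*\le_nN^*$.

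**Models yield a certificate.** Let $M\le_nN$ be $\omega$-saturated models of $\alpha$ and $\beta$. There are five steps.

*Step 1: choosing components.* Put $\alpha$ and $\beta$ in Gaifman normal form, with all radii at most $r$. The *kind* of an element is the set of local formulas from these normal forms that it satisfies.

In either model, call a kind *common* if it has arbitrarily large finite sets of realizations at pairwise distances greater than $2r$. Elements of other kinds are *rare*. They lie within distance $2r$ of finitely many points. Choose witnesses for each of the basic local sentences true in the model. *Mark* the components that contain a rare element or a chosen witness, and mark at least one component. Only finitely many are marked.

The equations $f^k(x)=f^l(y)$ and their negations are preserved by $\le_1$. Hence so are lying in the same component, lying in different components, lying on a cycle of a given length, and lying in a component without a cycle.

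By Lemma 2, there are tuples with $(M,\bar a)\le_n(N,\bar b)$ such that the entries of $\bar a$ lie in distinct components and meet every marked component of $M$. Choose them so that $\bar b$ meets as many marked components of $N$ as possible. Let $\bar c$ contain one point from each remaining marked component of $N$. By applying powers of $f$, arrange that each of these points lies on the cycle of its component, if there is one. Lifting twice gives

$$(N,\bar b\bar c)\le_{n-1}(M,\bar a\bar d),\qquad(M,\bar a\bar d)\le_n(N,\bar b\bar e).$$

The entries of $\bar d$ lie in unmarked components. So do those of $\bar e$, by the choice of $\bar b$.

Each entry of these five tuples specifies a rooted component $G$. Its roots are the points of its cycle, listed from that entry, or the entry alone if there is no cycle. Let $\ell$ bound the depth of all rare elements and chosen witnesses in these components.

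*Step 2: choosing states.* Represent a node by a triple whose first entry is the node. Its other two entries are both its parent, if it has one; its two cycle neighbours, if it is on a cycle; and the node itself otherwise. The children of a triple are the neighbours of its first entry that do not occur in it. This is a quantifier-free condition.

For each chosen $G$ and each $i\le\ell$, let $X_{G,i}$ be the closure of the set of types of triples of depth $i$ in $G$. Define $X_{G,\ell+1}$ in the same way from all greater depths. Let $X$ be the disjoint union of these sets, and call $(G,i)$ the *tag*.

In any realization of a type in $X_{G,i}$, each child has its type in $X_{G,\min(i+1,\ell+1)}$. The reason is that "some child satisfies $\psi$" is first-order, and so holds of an actual triple with tag $(G,i)$ whenever it belongs to a type in the closure. We give children this next tag.

Let $t$ be a large number, to be specified in Step 5. Colour a member of $X$ by its tag, its label, and the rank-$t$ theories of the rooted trees below it, cut off at each height up to $\ell+2r$. These truncated trees are uniformly definable, so the colouring is continuous. Apply Lemma 4, including the types of all roots in $P$.

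Take $P$ as the set of states and $\le_j$ as $\sqsubseteq_j$. The root types of the components of $\bar a,\bar b,\bar c,\bar d,\bar e$ give the plans $A_i,B_i,C_i,D_i,E_i$. They are related as required, because each root triple consists of terms in the chosen entry.

*Step 3: choosing the listed children.* Realize each $p\in P$ in an $\omega$-saturated model, and let $Y_p$ be its set of children. Let $Y$ be the disjoint union of the $Y_p$. We apply $\le_j$, $\lhd$ and the colouring to members of $Y$ through the tagged types of their triples. Lemma 2 gives:

$(**)$ If $j\ge1$ and $p\le_jp'$, every finite subset of $Y_p$ has an injection $g$ into $Y_{p'}$ with $y\le_jg(y)$.

Say that $S\subseteq Y$ *$j$-forces* $y\in Y_p$ if, for some $p'\ge_jp$ in $P$, every $z\in Y_{p'}$ with $y\le_jz$ belongs to $S$. Call $S$ *$j$-closed* if it contains everything it $j$-forces. Intersections of $j$-closed sets are $j$-closed.

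**Lemma 5.** Every finite $S_0\subseteq Y$ lies in a finite set that is $j$-closed for all $1\le j\le n$.

*Proof.* We make two observations. First, by $(**)$, a finite set $j$-forces only finitely many elements.

Second, let $p\equiv_jp'$ and $y\in Y_p$. Let $H$ and $H'$ be the sets of elements $\ge_jy$ in $Y_p$ and in $Y_{p'}$. By $(**)$, one is finite just in case the other is. In that case call $y$ *thin*. There are then increasing injections $g:H\to H'$ and $g':H'\to H$. Some power of the permutation $g'g$ is the identity, so $y\equiv_jg(y)$.

We now show, by downward induction on $j$, that every finite set lies in a finite set that is $i$-closed for $j\le i\le n$. For $j=n+1$ there is nothing to prove.

For the induction step, list the $\equiv_j$-classes of $P$ as $P_1,\dots,P_m$, with $\le_j$-greater classes first. Let $Y^a$ be the union of the $Y_p$ for $p\in P_a$. We define finite sets $S_a\subseteq Y^a$ in turn, for $a=1,\dots,m$.

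Let $R$ consist of the members of $Y^a$ that belong to $S_0$ or are $j$-forced by $S_1\cup\dots\cup S_{a-1}$. Let $R^+$ consist of the members of $Y^a$ that are $\equiv_j$ to a thin member of $R$. By the two observations, both sets are finite.

Let $W$ consist of all members of $Y^a$ that are $\equiv_j$ to a member of $R$. This set is $i$-closed for $i>j$, by $(**)$ and because $\le_i$ implies $\equiv_j$. By induction, $R\cup R^+$ lies in a finite set that is $i$-closed for all $i>j$. Let $S_a$ be the intersection of that set with $W$.

Put $S=S_1\cup\dots\cup S_m$. Forcing through $p'$ depends only on the intersection with $Y_{p'}$, so $S$ is $i$-closed for $i>j$. Suppose $S$ $j$-forces $y\in Y^a$ through $p'$. If $p'$ lies in an earlier class, then $y$ belongs to the set $R$ of stage $a$. Otherwise $p'\in P_a$. By the second observation, $y$ is thin and is $\equiv_j$ to a member of $S_a$, and hence to a member of $R$. That member is also thin, so $y\in R^+$. In either case $y\in S$. ∎

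Let $S_0$ consist of those $y\in Y_p$, for any $p$, whose colour occurs only finitely often in $Y_p$. This set is finite. Let $S\supseteq S_0$ be given by Lemma 5.

*Step 4: the blueprint.* Enumerate $S\cap Y_p$ as $y_1,\dots,y_k$. The rules of $p$ are all lists $q_1,\dots,q_k$ with $y_i\lhd q_i$. Put

$$\Omega(p)=\{q:y\lhd q\text{ for some }y\in Y_p\setminus S\}.$$

Condition (B1) is immediate. Condition (B2) follows from the $j$-closedness of $S$ and (K3).

For (B3), let $p\le_jp'$ and take a rule $q_1,\dots,q_k$ of $p$. Use Lemma 2 to lift the tuple $y_1,\dots,y_k$ to distinct children $z_1,\dots,z_k$ in $Y_{p'}$. By (K3), choose $q_i'\ge_jq_i$ with $z_i\lhd q_i'$. If $z_i\in S$, put $q_i'$ at the position of $z_i$ in the new rule, and match it with $q_i$. If $z_i\notin S$, then $q_i'\in\Omega(p')$, as required.

For each remaining $z\in S\cap Y_{p'}$, put any $q'$ with $z\lhd q'$ at its position. If $j\ge2$, lift $z$ back over the extended tuples at level $j-1$. The result is a child $y\ge_{j-1}z$ in $Y_p$ that differs from all the $y_i$, and so lies outside $S$. By (K3), $q'$ is $\le_{j-1}$ a member of $\Omega(p)$. This proves (B3).

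*Step 5: truth.* Let $M^\circ$ be any countable structure assembled from the $A_i$ and $D_i$ as in the certificate. We show that $M^\circ\models\alpha$. The argument for $\beta$ is the same, with the $B_i$ and $C_i$ in place of the $A_i$, and the $E_i$ in place of the $D_i$.

By the choice of $S_0$, a node of state $p$ has as many children of each colour as there are in $Y_p$, counting all infinite numbers as equal. The Ehrenfeucht–Fraïssé game shows that the rank-$t$ theory of a rooted tree is determined by the predicates at its root and the numbers of its immediate subtrees of each direction and rank-$t$ theory. By induction on height, the truncated trees below every node of $M^\circ$ therefore have the theories recorded in its colour.

It follows that each component of $M^\circ$, cut off at depth $\ell+2r$ and with its roots named, is rank-$t$ equivalent to the corresponding truncated component of $M$. The same holds for the union of the $A_i$ components.

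Take $t$ large enough to express the following statements about truncations. Their ranks depend only on the choices in Step 1.

1. Some node at depth exactly $r$ in a tree has a given kind.
2. Some node at depth at most $\ell+r$ in a component has a given kind.
3. A given basic local sentence of the normal forms has witnesses at depth at most $\ell+r$.

Consider a node of $M^\circ$ of depth greater than $\ell+r$. Its ball of radius $r$ lies in the tree below its $r$-th ancestor, within height $2r$. That ancestor has a tag $(G,\ell+1)$. Its state lies in the closure of the types of actual nodes of $G$ of depth greater than $\ell$, so it shares its colour with such a node. By statement 1, the kind of our node occurs in $G$ at depth greater than $\ell$, and so is common in $M$.

By statement 2, the shallower nodes of the $D_i$ components also have common kinds, since the corresponding components of $M$ are unmarked. Thus any kind that is not common in $M$ occurs in $M^\circ$ only in the $A_i$ components, at depth at most $\ell+r$.

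Let $\chi$ be a basic local sentence of the normal forms. If $\chi$ is true in $M$, the chosen witnesses and statement 3 make it true in $M^\circ$. If $\chi$ is false in $M$, no common kind contains its local formula. Any witnesses in $M^\circ$ would then lie at depth at most $\ell+r$ in the $A_i$ components, and statement 3 would make $\chi$ true in $M$. So $M$ and $M^\circ$ agree on $\chi$. Hence $M^\circ\models\alpha$, and we have a certificate. ∎

### Proof of Proposition 3

We use the known connection between prefixes and inquiry (Kelly and Glymour 1990; Osherson, Stob and Weinstein 1991; Kelly 1996). For completeness, here is a proof in the form we need.

**Lemma 6.** Fix a background $\alpha$ and evidence of depth $k$.

(a) $\varphi$ is verifiable with certainty if and only if a $\Sigma_{k+1}$ sentence separates $\alpha\wedge\varphi$ from $\alpha\wedge\neg\varphi$.

(b) $\varphi$ is verifiable in the limit if and only if a $\Sigma_{k+2}$ sentence does so. It is decidable in the limit if and only if it is both verifiable and refutable in the limit.

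(c) $\varphi$ is decidable with at most $m$ mind changes if and only if there is no chain $M_0\le_{k+1}\dots\le_{k+1}M_{m+1}$ of models of $\alpha$ along which the truth value of $\varphi$ alternates.

In (a) and (b), programs for the investigators can be computed from the separators.

*Proof.* (a) Given a separator, wait for an instance of its $\Pi_k$ part. If there is none, Lemma 1 gives countable models $M\le_{k+1}N$ of $\alpha$ with $\varphi$ true in $M$ and false in $N$. Any finite evidence that prompts the announcement in $M$ also begins a presentation of $N$.

(b) Let $\exists\bar x\forall\bar y\chi$ be a separator, with $\chi\in\Sigma_k$ and $\bar x$ nonempty. Keep a pointer in an enumeration of the tuples of variables. When the evidence contains a counterexample to $\forall\bar y\chi$ for the current tuple, say no and advance. Otherwise say yes. The pointer comes to rest exactly when $\varphi$ is true. Given separators in both directions, run two pointers and side with the one that has moved less.

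If there is no separator, take models $M\le_{k+2}N$ of $\alpha\wedge\varphi$ and $\alpha\wedge\neg\varphi$, with $M$ countable and $N$ $\omega$-saturated. Suppose an investigator verifies $\varphi$ in the limit. There must be finite evidence $e$, true of a tuple $\bar a$ in $M$, such that it says yes on every extension of $e$ satisfiable in $M$ over $\bar a$. Otherwise we could interleave infinitely many denials with a complete presentation of $M$.

Lift $\bar a$ to $\bar b$ in $N$, and pass to a countable elementary substructure containing $\bar b$. Since $(N,\bar b)\le_{k+1}(M,\bar a)$, every finite extension of $e$ satisfiable over $\bar b$ is satisfiable over $\bar a$. So the investigator eventually always says yes on some presentation of $N$, a contradiction.

(c) Given such a chain, present each model until the answer is correct, and continue the same evidence in the next. This forces $m+1$ changes.

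Otherwise, let the *rank* of a model of $\alpha$ be the greatest number of steps in an alternating chain starting from it. All ranks are at most $m$. Among the models of $\alpha$ compatible with the evidence, consider those of greatest rank. If they agree about $\varphi$, answer as they do. If not, keep the previous response. The greatest rank falls between opposite answers, so there are at most $m$ changes.

In a world $M$, eventually every compatible model with the opposite answer has rank below that of $M$. For otherwise compactness would give a model $N\ge_{k+1}M$ with the opposite answer and at least the rank of $M$, which is impossible. So the answers converge to the truth. ∎

Parts (a) and (b), with Propositions 1 and 2, give the decision procedures. When a separator exists, we find one by enumerating proofs, and so obtain a program.

For a finite list of hypotheses, each of Kelly's four criteria holds exactly when every hypothesis is decidable in the limit. Necessity was noted in Section 2. For sufficiency, run the finitely many programs and conjecture the hypotheses they currently affirm.

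Finally, a Boolean combination of $m$ sentences in $\Sigma_{k+1}$ changes value at most $m$ times along a $\le_{k+1}$-chain. If there is no Boolean separator, Lemma 1 yields alternating chains of every length. So for GN, Proposition 1 decides whether a bound on mind changes exists. If one does, test the patterns in (c) for $m=0,1,2,\dots$ until one is unrealizable. ∎

### Proof of Proposition 4

Let $L$ be a full language that is not small. We give an $L$-formula $R'(u,v)$ and, for each structure $(A,R)$ with one binary relation, an $L$-structure $A'$. One of four cases applies. Surplus argument places are ignored, unused predicates are empty, and unused functions are projections.

1. There is a predicate $Q$ of arity at least two. Let $A'=A$, interpret $Q$ as $R$, and let $R'$ be $Q(u,v)$.
2. There are a function $g$ of arity at least two and a unary predicate $Q$. Let $A'=A\times\{0,1\}$ and $Q=A\times\{1\}$. Let $g((x,i),(y,j))$ be $(x,1)$ if $R(x,y)$, and $(x,0)$ otherwise. Let $R'$ be $Q(g(u,v))$.
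3. There are such a function $g$ and identity. On the same domain, let $g((x,i),(y,j))$ be $(x,i)$ if $R(x,y)$, and $(x,1-i)$ otherwise. Let $R'$ be $g(u,v)=u$.
4. There are identity and two unary functions $f,g$. Let $A'=A^2\times\{0,1\}$ and $f(x,y,i)=(x,x,0)$. Let $g(x,y,i)$ be $(y,y,0)$ if $R(x,y)$, and $(y,y,1)$ otherwise. Let $R'$ be $\exists z(f(z)=f(u)\wedge g(z)=f(v))$.

In each case, $R'$ holds of two elements exactly when $R$ holds of their first coordinates. For an identity-free sentence $\theta$ about $R$, let $\theta'$ result from replacing $R$ by $R'$. Then $A\models\theta$ if and only if $A'\models\theta'$. Also, every model of $\theta'$ yields a model of $\theta$. So the two sentences are equisatisfiable, and validity in $L$ is undecidable.

Atomic formulas about $A'$ translate into quantifier-free formulas about $A$, with identity. Hence $\Sigma_2$ sentences translate into $\Sigma_2$ sentences.

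Suppose we could recognize the $L$-sentences that are decidable in the limit. Given $\theta$, test $\theta'$. If it is not decidable in the limit, it is satisfiable, and so is $\theta$. If it is decidable in the limit, Lemma 6 makes it equivalent to a $\Sigma_2$ sentence. Then $\theta$ is equivalent to a relational $\Sigma_2$ sentence. Find one by enumerating proofs, and decide its satisfiability by Ramsey's procedure. We would thus decide satisfiability for one binary predicate, which is impossible.

For small languages, validity is decidable and Proposition 3 applies. This proves the equivalence. ∎

## 5. Conclusion

Kelly took the decidability of deduction as a guide to the difficulty of induction. The two do not coincide. One unary function with identity gives a decidable language in which some hypotheses cannot be decided in the limit. Proposition 4 shows that there is nonetheless an exact connection. Among full languages over finite vocabularies without constants, deduction is decidable precisely when a machine can tell which hypotheses inquiry can settle. Proposition 1 shows that a machine can also do this with predicates of any arity and with theoretical terms, provided that negation is guarded.

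These results assume true and complete evidence, a finitely axiomatized background, and finitely many hypotheses at a time. The kernel is obtained by compactness, so the proofs say nothing about its size. A bound on that size is the natural next step toward a usable test of whether a discovery problem can be solved.
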